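\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\err}{\operatorname{err}}
\newcommand{\hs}{\widehat\sigma}

\title{Counting Cued Neighbours: A Short Proof of the Power of\\ Side-information in Subgraph Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the detection of a dense community hidden in a sparse random graph when some nodes, called cues, are reported to belong to it. Kadavankandy, Avrachenkov, Cottatellucci and Sundaresan showed that with such side-information, reliable or not, the error of Belief Propagation (BP) vanishes asymptotically at every positive signal-to-noise ratio. Their proof follows the distribution of the messages through the iterations and establishes a Gaussian limit. We give a short, self-contained proof of both of their error bounds, for the same algorithms and with the same constants, in which no message distribution appears. BP is asymptotically at least as accurate as a rule that only counts cued neighbours, and the error of that rule is bounded by summing one exponential series. The argument also gives explicit bounds at every finite average degree.
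\end{abstract}

\noindent\textbf{Keywords:} Belief Propagation, hidden community, side-information, Bhattacharyya bound.

\section{Introduction}

\subsection{Problem Motivation}
A group of unusually well-connected nodes in a network may be a ring of fraudulent accounts or a family of correlated signals. Someone searching for the group often starts with a few known or suspected members. The standard benchmark for this task is an Erd\H{o}s--R\'enyi graph in which a small set of nodes has a higher internal edge probability, and the standard local detector is Belief Propagation (BP).

Without prior knowledge, BP has a threshold below which it cannot find the community. Kadavankandy et al.\ \cite{KACS} proved that any fixed positive fraction of cues removes this threshold. Our purpose is to show that their result, with its explicit error bound, has an elementary cause that is visible one hop away from each node.

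\subsection{Previous works}
Let the graph have $n$ nodes and the community $K$ nodes. Let the edge probability be $p$ inside the community and $q<p$ elsewhere. Montanari \cite{Mon} showed that, for small communities and large degrees, local algorithms have a threshold at the value $1/e$ of the signal-to-noise ratio (SNR)
\[
\lambda=\frac{K^2(p-q)^2}{(n-K)q}.
\]
Hajek, Wu and Xu \cite{HWX} established the same threshold for recovery with $o(K)$ errors when $K$ is slightly sublinear in $n$.

The two theorems that we reprove are Theorems 1 and 2 of \cite{KACS}. The proof there couples a neighbourhood to a Galton--Watson tree by a lemma of \cite{HWX} and writes distributional recursions for the messages. Taylor expansions, a change of measure and a Berry--Esseen inequality then show, by induction on the iteration, that the messages become Gaussian at large degree. Finally the limiting variance is bounded from below. Unreliable cues require a second round of these computations and a correlation inequality.

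Saad and Nosratinia \cite{SN} treat more general side-information, also through the tree coupling. When its likelihood ratios are bounded, they follow \cite{HWX} and control the Bhattacharyya coefficient of the whole tree by tracking moments of the messages. When the ratios are unbounded, as they are for cues in a small community, they use density evolution.

Our ingredients have precedents. Mossel, Neeman and Sly \cite[Section~3.2]{MNS} bound the error of the optimal estimator on a tree by that of a majority vote, and we use the same kind of comparison. Fraiman and Nisenzon \cite[Theorem~3]{FN} analyze voting by revealed neighbours in a two-community model of logarithmic degree, and obtain an exponent of the same form as ours. The Bhattacharyya bound is classical \cite{Kai}. So are the exactness of BP on trees \cite{MM} and the treatment of absent edges as an external field \cite{DKMZ}. The passage from thresholding to an output of prescribed size is taken from \cite{KACS}; see also \cite{HWX}.

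\subsection{Summary of Results}
Our contribution is the observation that the bounds of \cite{KACS} are exactly the large-degree limits of twice the Bhattacharyya bound for a very small observation: whether a node is a cue, and how many of its neighbours are cues. The proof therefore needs only two facts.
\begin{enumerate}
\item Thresholding the BP belief is asymptotically the best rule based on the data that BP reads. We check this by writing down the probability of those data in the finite graph, with no branching process or coupling.
\item Those data include the number of cued neighbours, which is asymptotically Poisson both inside and outside the community.
\end{enumerate}
One calculation covers reliable and unreliable cues. The only limit theorem used is the Poisson limit of the binomial distribution. The resulting bounds hold at all finite degrees, and those of \cite{KACS} follow by letting the degree grow in a closed formula.

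\subsection{Organization}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:bp} recalls the algorithm for reliable cues and states its optimality. Section~\ref{sec:error} analyzes the cue count and proves the main theorem. Section~\ref{sec:imp} treats unreliable cues, and Section~\ref{sec:con} concludes. Appendix~\ref{ap:view} proves the optimality of both algorithms.

\subsection{Notation and Nomenclature}
We write $\delta i$ for the set of neighbours of node $i$, $\Delta$ for symmetric difference, and $x_W$ for the restriction of a vector $x$ to a set $W$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$, with the constants $a,b,\kappa,\alpha,\beta$ of the next section held fixed.

\section{Model and Problem Definition}\label{sec:model}
Fix $a>b>0$ and $\kappa\in(0,1)$, and put
\[
K=\kappa n,\qquad p=\frac an,\qquad q=\frac bn,\qquad \rho=\frac ab,\qquad \theta=K(p-q).
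\]
The community $S$ is a uniformly random $K$-subset of a set $V$ of $n$ nodes, and $\sigma_i=\mathbf 1(i\in S)$. Given $\sigma$, each pair $\{i,j\}$ is independently an edge with probability $q\rho^{\sigma_i\sigma_j}$.

The detector sees the graph and a set $C$ of cues. Given $\sigma$, the marks $c_i=\mathbf 1(i\in C)$ are independent of each other and of the edges. The joint law $\pi(s,c)=\PP(\sigma_i=s,c_i=c)$ is
\begin{equation}\label{eq:pi}
\begin{aligned}
\pi(1,1)&=\kappa\alpha\beta, &\qquad \pi(0,1)&=\kappa\alpha(1-\beta),\\
\pi(1,0)&=\kappa(1-\alpha\beta), & \pi(0,0)&=1-\kappa-\kappa\alpha(1-\beta),
\end{aligned}
\end{equation}
where $\alpha\in(0,1)$ and $\beta\in(0,1]$ are such that $\pi(0,0)\ge0$. There are $\alpha K$ cues on average, and a cue lies in $S$ with probability $\beta$. This describes both settings of \cite{KACS}.
\begin{enumerate}
\item \textbf{Perfect side-information}: $\beta=1$. The target is $\overline S=S\setminus C$, and the SNR is $\lambda_\alpha=(1-\alpha)^2\lambda$.
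\item \textbf{Imperfect side-information}: $\beta$ is arbitrary. The target is $S$, and the SNR is $\lambda$.
\end{enumerate}
Limits $b\to\infty$ are taken with $\kappa,\alpha,\beta$ and $\lambda=\kappa^2(a-b)^2/((1-\kappa)b)$ fixed, so that
\begin{equation}\label{eq:rho}
\rho=1+\frac1\kappa\sqrt{\frac{\lambda(1-\kappa)}{b}}\longrightarrow1 .
\end{equation}

The number $t\ge1$ of BP iterations may be any constant, or may grow with $n$ subject to
\begin{equation}\label{eq:t}
(1+a)^t=o(\sqrt n).
\end{equation}
This covers the fixed $t$ analyzed in \cite{KACS}, as well as the range $t=o(\log n)$ of the coupling used there.\footnote{The pseudo-code in \cite{KACS} nominally permits any $t<\log n/\log(np)+1$. Near that limit neighbourhoods contain cycles, and neither the proof in \cite{KACS} nor the present one applies. Both proofs bound upper limits of the error, so we write $\limsup$ where \cite{KACS} writes $\lim$.}

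Fix a node $u$; by symmetry the choice does not matter. For a discrete observation $Y$, let
\[
\err(Y)=\sum_y\min_{s\in\{0,1\}}\PP(Y=y,\sigma_u=s).
\]
This is the smallest error probability of any rule that guesses $\sigma_u$ from $Y$.

\section{Belief Propagation with Perfect Side-information}\label{sec:bp}
Let $N_i=|\delta i\cap C|$ be the number of cued neighbours of $i$, and set
\[
f(z)=\log\frac{1+\rho e^z}{1+e^z},\qquad f(+\infty)=\log\rho,\qquad
\upsilon=\log\frac{1-\kappa}{\kappa(1-\alpha)} .
\]
Algorithm~\ref{alg:1} is the first algorithm of \cite{KACS} in this notation. Empty sums are zero, and ties are broken arbitrarily.

\begin{algorithm}[ht]
\caption{BP with perfect side-information \cite{KACS}}\label{alg:1}
\begin{algorithmic}[1]
\STATE For adjacent $i,j\notin C$, start from $R^0_{i\to j}=0$ and compute, for $r=1,\dots,t-1$,
\[
R^{r}_{i\to j}=-\theta+N_i\log\rho+\sum_{l\in\delta i\setminus C,\ l\ne j}f(R^{r-1}_{l\to i}-\upsilon).
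\]
\STATE For $i\notin C$, compute the belief $R_i^t$ by the same formula with $r=t$ and without the restriction $l\neq j$.
\STATE Let $\widehat S$ consist of the $K-|C|$ uncued nodes of largest belief. Return $C\cup\widehat S$.
\end{algorithmic}
\end{algorithm}

Let $W$ and $W^\circ$ be the sets of nodes within distance $t$ and $t-1$ of $u$, respectively. Let $T$ be the graph on $W$ formed by the edges that have an endpoint in $W^\circ$. We call $Y_u=(T,c_W)$ the \emph{view} from $u$. It contains all the data used to compute $R^t_u$.

\begin{lemma}\label{l:opt}
Let $\beta=1$. Put $\hs_u=1$ if $u\in C$, and $\hs_u=\mathbf 1(R_u^t>\upsilon)$ otherwise. Then
\[
\PP(\hs_u\ne\sigma_u)\le\err(Y_u)+o(1).
\]
\end{lemma}

This is the property for which BP is designed. The view is usually a small tree, its probability factorizes along that tree, and the algorithm sums out the unknown labels from the leaves to the root. Appendix~\ref{ap:view} gives the full proof.

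\section{Asymptotic Error Analysis}\label{sec:error}
By Lemma~\ref{l:opt}, we may discard any part of the view when bounding the error. We keep only $c_u$ and $N_u$. The next proposition takes the place of density evolution. It is stated for all $\beta$, so that it also serves in Section~\ref{sec:imp}. Define
\[
B=\sum_{c\in\{0,1\}}\sqrt{\pi(0,c)\pi(1,c)},\qquad
I=\frac{\alpha\kappa}{2}\Bigl(\sqrt{b+\beta(a-b)}-\sqrt b\Bigr)^2 .
\]

\begin{proposition}\label{p:count}
If the observation $Y$ determines $(c_u,N_u)$, then $\err(Y)\le Be^{-I}+o(1)$.
\end{proposition}

\begin{proof}
A rule based on $(c_u,N_u)$ is also a rule based on $Y$, so $\err(Y)\le\err(c_u,N_u)$. Given $\sigma_u=s$ and $c_u$, the numbers of cued neighbours of $u$ inside and outside $S$ are independent, with laws
\[
\mathrm{Bin}\bigl(K-s,\ \alpha\beta q\rho^s\bigr)
\quad\text{and}\quad
\mathrm{Bin}\Bigl(n-K-1+s,\ \frac{\kappa\alpha(1-\beta)}{1-\kappa}\,q\Bigr).
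\]
Hence the conditional law of $N_u$ converges in total variation to the Poisson law with mean $\gamma_s$, where
\[
\gamma_0=\alpha\kappa b,\qquad \gamma_1=\alpha\kappa\bigl(b+\beta(a-b)\bigr).
\]
The sum defining $\err$ is $1$-Lipschitz in the joint law for the $\ell^1$ distance. Bounding each minimum by a geometric mean, we obtain
\begin{align*}
\lim_{n\to\infty}\err(c_u,N_u)
&=\sum_{c}\sum_{k\ge0}\min_s\Bigl\{\pi(s,c)\,e^{-\gamma_s}\frac{\gamma_s^k}{k!}\Bigr\}\\
&\le B\,e^{-(\gamma_0+\gamma_1)/2}\sum_{k\ge0}\frac{(\sqrt{\gamma_0\gamma_1})^{k}}{k!}
=B\,e^{-(\sqrt{\gamma_1}-\sqrt{\gamma_0})^2/2}=Be^{-I}.\qedhere
\end{align*}
\end{proof}

Rationalizing the difference of square roots and using \eqref{eq:rho} gives
\begin{equation}\label{eq:I}
I=\frac{\alpha\beta^2\lambda(1-\kappa)}{2\kappa\bigl(1+\sqrt{1+\beta(\rho-1)}\bigr)^2}
\ \longrightarrow\ \frac{\alpha\beta^2\lambda(1-\kappa)}{8\kappa}
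\qquad(b\to\infty).
\end{equation}

\subsection{Detection Performance}
The algorithm returns a set of prescribed size instead of thresholding the beliefs. As noted in \cite{KACS}, this costs at most a factor of two.

\begin{lemma}\label{l:top}
Give each element of a finite set a score, and let $D$ be a subset. Let $\widehat S$ consist of $|D|$ elements of highest score, and $\widehat S_0$ of all elements whose score exceeds some threshold. Then $|D\Delta\widehat S|\le2|D\Delta\widehat S_0|$.
\end{lemma}

\begin{proof}
Since $|\widehat S|=|D|$, we have $|D\Delta\widehat S|=2|\widehat S\setminus D|=2|D\setminus\widehat S|$. One of $\widehat S$ and $\widehat S_0$ contains the other. If $\widehat S\subseteq\widehat S_0$, then $\widehat S\setminus D\subseteq\widehat S_0\setminus D$. Otherwise $D\setminus\widehat S\subseteq D\setminus\widehat S_0$.
\end{proof}

We can now prove the main result. Inequality \eqref{eq:main} and its consequence are Theorem~1 of \cite{KACS}.

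\begin{theorem}\label{t:perfect}
Under perfect side-information, for all $a>b>0$, Algorithm~\ref{alg:1} satisfies
\begin{equation}\label{eq:finite}
\limsup_{n\to\infty}\frac{\EE|\overline S\Delta\widehat S|}{K(1-\alpha)}
\le2\sqrt{\frac{1-\kappa}{\kappa(1-\alpha)}}\,
\exp\Bigl(-\frac{\alpha\kappa}{2}(\sqrt a-\sqrt b)^2\Bigr).
\end{equation}
In particular, for every $\lambda_\alpha>0$ and $\alpha\in(0,1)$,
\begin{equation}\label{eq:main}
\limsup_{b\to\infty}\limsup_{n\to\infty}\frac{\EE|\overline S\Delta\widehat S|}{K(1-\alpha)}
\le2\sqrt{\frac{1-\kappa}{\kappa(1-\alpha)}}\,
\exp\Bigl(-\frac{\alpha\lambda_\alpha(1-\kappa)}{8\kappa(1-\alpha)^2}\Bigr),
\end{equation}
and the left side of \eqref{eq:main} tends to zero as $\kappa\to0$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{l:top} to the beliefs on $V\setminus C$, with $D=\overline S$ and threshold $\upsilon$. Then $\overline S\Delta\widehat S_0=\{i:\hs_i\ne\sigma_i\}$. The view $Y_u$ determines $(c_u,N_u)$, so Lemma~\ref{l:opt} and Proposition~\ref{p:count} give
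\[
\EE|\overline S\Delta\widehat S|\le2n\,\PP(\hs_u\ne\sigma_u)\le2n\bigl(Be^{-I}+o(1)\bigr).
\]
For $\beta=1$ we have $B=\sqrt{\kappa(1-\alpha)(1-\kappa)}$ and $I=\frac{\alpha\kappa}2(\sqrt a-\sqrt b)^2$. Division by $K(1-\alpha)$ yields \eqref{eq:finite}. Inequality \eqref{eq:main} follows from \eqref{eq:I} with $\lambda=\lambda_\alpha/(1-\alpha)^2$. As $\kappa\to0$, its prefactor grows like $\kappa^{-1/2}$, while its last factor decays exponentially in $1/\kappa$.
\end{proof}

The proof shows why no threshold in $\lambda$ remains. For small $\kappa$, the SNR of the degree of a node is about $\lambda$. Counting only cued neighbours multiplies the gap between the two means by $\alpha$, but multiplies the variance outside the community by $\alpha\kappa$. The SNR thus becomes about $\alpha\lambda/\kappa$, which diverges as $\kappa\to0$.

\section{Imperfect Side Information}\label{sec:imp}
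When cues can be wrong, every node must be classified. Put
\[
\nu=\log\frac{1-\kappa}{\kappa},\qquad
h_i=\log\frac{\PP(c_i\mid\sigma_i=1)}{\PP(c_i\mid\sigma_i=0)}
=\nu+\log\frac{\pi(1,c_i)}{\pi(0,c_i)}\in(-\infty,+\infty].
\]
Algorithm~\ref{alg:2} is the second algorithm of \cite{KACS}. As in that paper, the messages are updated at least once before the beliefs are formed, so $t\ge2$.

\begin{algorithm}[ht]
\caption{BP with imperfect side-information \cite{KACS}}\label{alg:2}
\begin{algorithmic}[1]
\STATE For adjacent $i,j$, start from $R^0_{i\to j}=0$ and compute, for $r=1,\dots,t-1$,
\[
R^{r}_{i\to j}=-\theta+h_i+\sum_{l\in\delta i,\ l\ne j}f(R^{r-1}_{l\to i}-\nu).
\]
\STATE For $i\in V$, compute the belief $R_i^t$ by the same formula with $r=t$ and without the restriction $l\neq j$.
\STATE Return the set $\widehat S$ of the $K$ nodes of largest belief.
\end{algorithmic}
\end{algorithm}

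The belief $R_u^t$ now ignores the marks at distance exactly $t$ from $u$. The relevant view is therefore $Y'_u=(T,c_{W^\circ})$. The following counterpart of Lemma~\ref{l:opt} is also proved in Appendix~\ref{ap:view}.

\begin{lemma}\label{l:opt2}
For Algorithm~\ref{alg:2}, the rule $\hs_u=\mathbf 1(R^t_u>\nu)$ satisfies $\PP(\hs_u\ne\sigma_u)\le\err(Y'_u)+o(1)$.
\end{lemma}

Inequality \eqref{eq:main2} below and its consequence are Theorem~2 of \cite{KACS}.

\begin{theorem}\label{t:imperfect}
For all $a>b>0$, Algorithm~\ref{alg:2} satisfies
\[
\limsup_{n\to\infty}\frac{\EE|S\Delta\widehat S|}{K}\le\frac{2B}{\kappa}\,e^{-I}.
\]
In particular, for every $\lambda>0$, $\alpha\in(0,1)$ and $\beta\in(0,1]$,
\begin{multline}\label{eq:main2}
\limsup_{b\to\infty}\limsup_{n\to\infty}\frac{\EE|S\Delta\widehat S|}{K}\\
\le2\left(\alpha\sqrt{\beta(1-\beta)}+\sqrt{(1-\alpha\beta)\Bigl(\frac{1-\kappa}{\kappa}-\alpha(1-\beta)\Bigr)}\right)
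\exp\Bigl(-\frac{\alpha\beta^2\lambda(1-\kappa)}{8\kappa}\Bigr),
\end{multline}
and the left side of \eqref{eq:main2} tends to zero as $\kappa\to0$.
\end{theorem}

\begin{proof}
Since $t\ge2$, the view $Y'_u$ determines $(c_u,N_u)$. Lemma~\ref{l:top} with $D=S$ and threshold $\nu$, Lemma~\ref{l:opt2} and Proposition~\ref{p:count} give $\EE|S\Delta\widehat S|\le2n(Be^{-I}+o(1))$. This is the first claim. By \eqref{eq:pi}, $B/\kappa$ is the expression in large parentheses in \eqref{eq:main2}, and \eqref{eq:I} supplies the exponent. As $\kappa\to0$, the exponential again dominates a prefactor of order $\kappa^{-1/2}$.
\end{proof}

\section{Conclusions and Future Extensions}\label{sec:con}
Both error bounds of \cite{KACS} follow from comparing BP with a count of cued neighbours. The finite-degree bounds also show how large the degree needs to be. From \eqref{eq:rho}, \eqref{eq:I} and $(1+\sqrt{1+z})^2\le4+2z$ we get
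\[
I\ge\frac{\alpha\beta^2\lambda(1-\kappa)}{8\kappa+4\sqrt{\lambda/b}} .
\]
Thus, after $n\to\infty$ and for fixed $\alpha,\beta,\lambda$, the error of either algorithm vanishes along any sequence with $\kappa\to0$ and $b/\log^2(1/\kappa)\to\infty$.

The comparison does not measure how much BP gains from later iterations. The Gaussian recursions of \cite{KACS}, which we have neither used nor reproved, remain the tool for that question. It would be interesting to know whether counting cues at larger distances gives equally short proofs when $\alpha$ tends to zero as fast as $\kappa$ or faster.

\appendix
\section{Probability of a view and proof of Lemmas \ref{l:opt} and \ref{l:opt2}}\label{ap:view}
The first three steps hold for every $\beta$.

\paragraph{Step 1: the view is a small tree.}
By \eqref{eq:t} we can choose $M=o(\sqrt n)$ with $(1+a)^t=o(M)$. Call a view \emph{good} if $T$ is a tree with at most $M$ nodes. Counting paths from $u$ gives $\EE|W|\le\sum_{k=0}^t(np)^k\le(1+a)^t$.

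Given $\sigma$, run a breadth-first search from $u$ to depth $t$, testing only pairs that join the current node to an undiscovered one. The search finds $W$ and a spanning tree of $T$. Any further edge of $T$ is an untested pair inside $W$, and each such pair is an edge with conditional probability at most $p$. Hence
\begin{equation}\label{eq:good}
\PP(\text{the view is not good})\le\frac{(1+a)^t}{M}+pM^2=o(1).
\end{equation}

\paragraph{Step 2: the probability of a good view.}
Fix a good view $y=(T,c_W)$, whose nodes keep their names in $V$, and a labelling $x\in\{0,1\}^W$. Write $m=|W|$. The event $\{Y_u=y,\ \sigma_W=x\}$ is the intersection of the following three events, which are independent given $\sigma$.
\begin{enumerate}
\item[(i)] \emph{The labels and marks on $W$ are the prescribed ones.} When the $m$ labels are drawn without replacement, each successive probability is $1+O(m/n)$ times $\kappa$ or $1-\kappa$. So this event has probability $e^{O(m^2/n)}\prod_{i\in W}\pi(x_i,c_i)$.

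\item[(ii)] \emph{The edges of $T$ are present.} Given any $\sigma$ extending $x$, this has probability $q^{m-1}\prod_{ij\in T}\rho^{x_ix_j}$.

\item[(iii)] \emph{All other pairs meeting $W^\circ$ are absent.} Any $\sigma$ extending $x$ has exactly $K$ ones, so $\sum_{j\in V}q\rho^{\sigma_i\sigma_j}=b+\theta x_i$ for $i\in W^\circ$. Summing over $i\in W^\circ$ counts each pair in question once, apart from $O(m^2)$ terms with $j\in W$, each at most $p$. There are at most $mn$ pairs, and $\log(1-z)=-z+O(n^{-2})$ for $0\le z\le p$. So, given $\sigma$, this event has probability $e^{O(m^2/n)}\prod_{i\in W^\circ}e^{-b-\theta x_i}$.
\end{enumerate}
Since $m^2/n\le M^2/n\to0$, multiplication gives, uniformly in $x$ and in good $y$,
\begin{equation}\label{eq:weight}
\PP(Y_u=y,\sigma_W=x)=(1+o(1))\,A_y\prod_{i\in W}\pi(x_i,c_i)\prod_{i\in W^\circ}e^{-\theta x_i}\prod_{ij\in T}\rho^{x_ix_j},
\end{equation}
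where $A_y=q^{m-1}e^{-b|W^\circ|}$ depends only on $T$.

\paragraph{Step 3: summing out the labels.}
Root $T$ at $u$. For $s\in\{0,1\}$ put $Z_i(s)=\pi(s,c_i)$ if $i$ has depth $t$, and
\[
Z_i(s)=\pi(s,c_i)\,e^{-\theta s}\prod_{l\text{ child of }i}\bigl(Z_l(0)+\rho^sZ_l(1)\bigr)\qquad\text{if }i\in W^\circ .
\]
Summing \eqref{eq:weight} over all labels except $x_u$, from the leaves upwards, gives
\begin{equation}\label{eq:Z}
\PP(Y_u=y,\sigma_u=s)=(1+o(1))\,A_yZ_u(s).
\end{equation}
Let $L_i=\log(Z_i(1)/Z_i(0))$, which lies in $(-\infty,+\infty]$ because $Z_i(1)>0$. Then
\begin{equation}\label{eq:L}
L_i=\log\frac{\pi(1,c_i)}{\pi(0,c_i)}-\theta+\sum_{l\text{ child of }i}f(L_l)\qquad(i\in W^\circ).
\end{equation}
The children of a node $i\in W^\circ$ are all its neighbours in the graph other than its parent.

\begin{proof}[Proof of Lemma~\ref{l:opt}]
Let $\beta=1$ and let the view $y$ be good. A cue $l$ has $L_l=+\infty$, so it contributes $\log\rho$ to the sum in \eqref{eq:L}. An uncued node has $\log(\pi(1,0)/\pi(0,0))=-\upsilon$. Therefore, on uncued nodes, $L_i+\upsilon$ is zero at depth $t$ and obeys the recursion of Algorithm~\ref{alg:1}. By induction from the leaves, $L_i+\upsilon=R^{t-d}_{i\to j}$ for every uncued $i$ at depth $d$ with uncued parent $j$, and $L_u+\upsilon=R_u^t$ if $u\notin C$.

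Whether or not $u$ is a cue, it follows that $\hs_u=1$ exactly when $Z_u(1)>Z_u(0)$. Applying \eqref{eq:Z} twice,
\[
\PP(Y_u=y,\hs_u\ne\sigma_u)=(1+o(1))\,A_y\min_sZ_u(s)=(1+o(1))\min_s\PP(Y_u=y,\sigma_u=s).
\]
Sum over good $y$ and add \eqref{eq:good}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:opt2}]
Sum \eqref{eq:weight} over the marks at depth $t$. This gives the same formula for $Y'_u$, with $\pi(x_i,c_i)$ replaced by $\PP(\sigma_i=x_i)$ at those nodes. Hence \eqref{eq:Z} and \eqref{eq:L} hold for $Y'_u$, starting from $Z_i(1)=\kappa$ and $Z_i(0)=1-\kappa$ at depth $t$. Now $L_i+\nu$ is zero at depth $t$, and the first term on the right of \eqref{eq:L} is $h_i-\nu$. So $L_i+\nu$ obeys the recursion of Algorithm~\ref{alg:2}, and $L_u+\nu=R^t_u$. Again $\hs_u=1$ exactly when $Z_u(1)>Z_u(0)$, so the last display of the preceding proof holds with $Y'_u$ in place of $Y_u$. Sum over good views and add \eqref{eq:good}.
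\end{proof}

\end{document}
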